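\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\unif}{\mathrm{Unif}}
\newcommand{\ebias}{\epsilon_{\mathrm{bias}}}

\title{A Short Proof of the Exploration Guarantee for ENIAC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
ENIAC is an actor-critic method of Feng, Yin, Agarwal and Yang that provably explores when its critic class has bounded eluder dimension $d$. We give a short, self-contained proof of its sample complexity theorem. Optimism follows from a Bellman inequality for the averaged value function, with no auxiliary MDP. Accuracy of the critic follows from one exponential inequality applied jointly to the replay buffer and the regression sample, with no generalization bound. The only probabilistic tool is Markov's inequality. The algorithm is unchanged apart from its hyperparameters, and the bound improves from $\widetilde O(d^2/\varepsilon^8)$ to $\widetilde O(d^2/\varepsilon^6)$. The same proof covers misspecified critics and the natural policy gradient variant.
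\end{abstract}

\section{Introduction}

A policy optimization method improves its policy only where it has data, so it needs some mechanism for reaching the rest of the environment. ENIAC \citep{feng} supplies one for non-linear critics. It rewards the agent for visiting state-action pairs at which past data leave the critic undetermined. The main theorem of that paper says that a number of samples polynomial in the eluder dimension then suffices to find a near-optimal policy.

The original proof builds an auxiliary MDP with an extra absorbing action and a modified comparator policy. It compares occupancy measures across the two MDPs and applies the performance difference lemma. It controls the critic in two stages: a Bernstein bound for the population risk, then an Azuma bound that carries the risk over to the replay buffer. Hoeffding's inequality and a pigeonhole argument bound the cost of the bonus.

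In this paper we remove the auxiliary MDP and the population risk bound, using two observations.
\begin{enumerate}
\item The average $\bar V$ of the value functions of the actor's iterates nearly satisfies $\bar V\ge r+\gamma P\bar V$ at known states, and is at least the largest possible return at all other states. So the positive part of $V^\star-\bar V$ satisfies a contracting inequality in the original MDP.
\item The buffer and the regression sample can be treated as one adapted sequence. In its exponential moment the population error of the critic appears with both signs, and cancels. This bounds the error on the buffer directly, which is all that the bonus needs.
\end{enumerate}
What remains is three short lemmas (Appendix~\ref{app:spi}) and two elementary moment computations (Appendix~\ref{app:setup}). No outside result on eluder dimension, regression or policy optimization is invoked. Section~\ref{sec:spi} compares our statements with the original ones, including two places where the printed statements go beyond their proofs.

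\paragraph{Related Work}
The algorithm and the theorem are due to \citet{feng}, and we know of no other proof. Like them, we split the error into an optimism term and the cost of the bonus, following \citet{pcpg}. Optimism at unknown states goes back to R-max \citep{rmax}. Running exponential weights \citep{hedge} at each state goes back to \citet{evendar}. \citet{moulin} combine softmax updates with optimistic dynamic programming in a different algorithm.

The count in Lemma~\ref{lem:bonus} is not new. It is Lemma~1 of \citet{osband}, a batched form of a bound of \citet{russo}. We prove it by filling bins in one pass, a device also used by \citet{wang}. Exponential martingales are a standard tool for least squares \citep{russo,osband}; our contribution there is the joint treatment of the two samples.

Later papers obtain better rates in $\varepsilon$ with other algorithms, using low switching and data reuse \citep{zanette,li} or optimistic critics in episodic MDPs \citep{liu,tan}. Their results do not apply to ENIAC.

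\paragraph{Notation}
We write $x=(s,a)$ and $H=1/(1-\gamma)$. For a multiset $\cZ$ and a distribution $\rho$, let $\|h\|_\cZ^2=\sum_{x\in\cZ}h(x)^2$ and $\|h\|_\rho^2=\E_{x\sim\rho}h(x)^2$. For a policy $\pi$, let $g(s,\pi)=\sum_a\pi(a|s)g(s,a)$. The symbol $\widetilde O$ hides logarithmic factors, including those in $|\cA|$ and $1/\delta$.

\section{Setting}

\paragraph{Markov Decision Process}
The MDP has state space $\cS$, a finite set $\cA$ of at least two actions, transition kernel $P$, rewards $r(s,a)\in[0,1]$, discount $\gamma\in(0,1)$ and initial state $s_0$. We write $(PV)(x)=\E_{s'\sim P(\cdot|x)}V(s')$. For a stationary policy $\pi$ and a bonus $b\ge0$, let $V_b^\pi$ and $Q_b^\pi$ be the value functions for the reward $r+b$, and let $V^\pi=V^\pi_0$. Let $d^\pi=(1-\gamma)\sum_{j\ge0}\gamma^j\Pr^\pi(x_j\in\cdot)$ be the occupancy measure from $s_0$. Then
\begin{equation}\label{eq:basic}
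Q_b^\pi=r+b+\gamma PV_b^\pi,\qquad V_b^\pi(s)=Q_b^\pi(s,\pi),\qquad V_b^\pi(s_0)=V^\pi(s_0)+H\,\E_{d^\pi}b .
\end{equation}
A mixture of policies picks one component at the start and follows it, so its values and occupancy measure are averages.

A \emph{rollout} stops after each step with probability $1-\gamma$. Started from $s_0$, its last pair has law $d^\pi$. Started from $x$, its undiscounted sum of $r+b$ is an unbiased estimate $\widehat Q^\pi_b(x)$ of $Q_b^\pi(x)$. Starting from a state $s$ gives $\widehat V_b^\pi(s)$ in the same way. As in \citet{feng}, one \emph{sample} is one drawn pair, together with its label if it has one.

\paragraph{Function Class and Policy Space}
Critics come from a class $\cF$ of real functions on $\cS\times\cA$. We take measurability and the existence of least-squares solutions for granted. For a parameterized class $\{f_\theta\}$, let $\pi_\theta(a|s)\propto\exp f_\theta(s,a)$. Given a set $\cU$ of vectors, the tangent classes are $\cG_\theta=\{u^\top\nabla_\theta\log\pi_\theta:u\in\cU\}$ and $\cG=\bigcup_\theta\cG_\theta$.

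\section{Algorithms}

\paragraph{ENIAC-SPI-SAMPLE}
The hyperparameters are integers $N,K,T,M$, a step size $\eta$, a radius $R$ and a threshold $\bar\beta$. (\citet{feng} call the last two $\epsilon$ and $\beta$.) Let $\pi^1$ be the uniform policy. Epoch $n=1,\dots,N$ runs as follows.
\begin{enumerate}
\item Draw a batch $\cD^n$ of $K$ independent pairs from $d^{\pi^n}$. Form the buffer $\cZ^n=\cD^1\cup\dots\cup\cD^n$, with multiplicities, and let $\rho^n=\frac1n\sum_{j\le n}d^{\pi^j}$.
\item Call a pair $x$ \emph{known} if
\[
w^n(x):=\sup\{f(x)-f'(x):\ f,f'\in\cF,\ \|f-f'\|_{\cZ^n}\le R\}<\bar\beta .
\]
Call a state known if all its pairs are known. The bonus is $b^n(x)=H\cdot\mathbf 1\{x\text{ is unknown}\}$.
\item Let $\pi_0$ be uniform on $\cA$ at known states, and uniform on the unknown actions at other states.
\item For $t=0,\dots,T-1$, draw $M$ independent samples $(x_i,y_i)$ with $x_i\sim\rho^n$ and $y_i=\widehat Q^{\pi_t}_{b^n}(x_i)-b^n(x_i)$. Let $f_t$ be any minimizer of $\sum_i(f(x_i)-y_i)^2$ over $\cF$. Set $\pi_{t+1}(a|s)\propto\pi_t(a|s)e^{\eta f_t(s,a)}$ at known states, and $\pi_{t+1}=\pi_0$ elsewhere.
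\item Let $\pi^{n+1}=\unif(\pi_0,\dots,\pi_{T-1})$.
\end{enumerate}
The output is $\pi^{\rm out}=\unif(\pi^2,\dots,\pi^{N+1})$. The run uses $N(K+TM)$ samples.

\paragraph{ENIAC-NPG-SAMPLE}
This variant uses $\cG$ for $\cF$ in step 2, and starts each epoch from a $\theta_0$ with $\pi_{\theta_0}$ uniform. In step 4 the label of $(s,a)$ is
\[
y=\big(\widehat Q_{b^n}^{\pi_t}(s,a)-b^n(s,a)\big)-\big(\widehat V_{b^n}^{\pi_t}(s)-b^n(s,\pi_t)\big),
\]
from two independent rollouts. The critic $f_t=u_t^\top\nabla_\theta\log\pi_{\theta_t}$ is a least-squares fit over $\cG_{\theta_t}$, and $\theta_{t+1}=\theta_t+\eta u_t$. The policy $\pi_t$ equals $\pi_{\theta_t}$ at known states and $\pi_0$ elsewhere, as in \citet[Appendix~D]{feng}.

\section{Theory}

We state the results here and prove them in the appendices.

\begin{definition}[Eluder Dimension; \citealp{russo}]
A pair $x$ is $\beta$-independent of a sequence $\cZ$ if some $f,f'\in\cF$ have $\|f-f'\|_\cZ\le\beta$ and $|f(x)-f'(x)|>\beta$. The eluder dimension $\dim_E(\cF,\beta)$ is the greatest length of a sequence in which, for some common $\beta'\ge\beta$, each term is $\beta'$-independent of the earlier terms.
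\end{definition}

\subsection{Main Results for ENIAC-SPI}\label{sec:spi}

The assumptions are those of \citet{feng}. Write $\cT^\pi g=r+\gamma P[g(\cdot,\pi)]$.

\begin{assumption}[Closedness]\label{ass:closed}
$\cT^\pi g\in\cF$ for every stationary $\pi$ and every $g:\cS\times\cA\to[0,2H^2]$.
\end{assumption}

\begin{assumption}[Regularity]\label{ass:reg}
$H\le W$, and $\|f\|_\infty\le W$ for all $f\in\cF$.
\end{assumption}

\begin{assumption}[Cover]\label{ass:cover}
For each $\nu>0$, some subset of $\cF$ of size at most $\cN(\cF,\nu)$ is a $\nu$-cover of $\cF$ in the supremum norm.
\end{assumption}

\begin{theorem}[Sample Complexity of ENIAC-SPI-SAMPLE]\label{thm:spi}
Suppose Assumptions~\ref{ass:closed}--\ref{ass:cover} hold, and fix any constant $c\in(0,1/2)$. Let $\delta\in(0,1)$, $\varepsilon\in(0,H)$, $\beta=c\,\varepsilon(1-\gamma)$ and $d=\max\{1,\dim_E(\cF,\beta)\}$. With suitable hyperparameters, ENIAC-SPI-SAMPLE uses
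\[
\widetilde O\Big(\frac{W^4\,d^2\,\log\cN(\cF,\nu)}{\varepsilon^6(1-\gamma)^8}\Big)
\]
samples, where $1/\nu=O(WH^4d/\varepsilon^3)$, and $V^{\pi^{\rm out}}(s_0)\ge V^\star(s_0)-\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

\paragraph{Comparison with the original bound.}
Theorem~4.1 of \citet{feng} gives $\widetilde O\big(W^8d^2\log^2\cN/(\varepsilon^8(1-\gamma)^8)\big)$. Ours is smaller by the factor $W^4\varepsilon^{-2}\log\cN$, and $\varepsilon\le W$.

\paragraph{The constant $c$.}
That theorem is printed with $c=1/2$. Its proof (Theorem~C.1 there) reaches accuracy $9\varepsilon$ at this scale, so it establishes the case $c=1/18$. At $c=1/2$, our Theorem~\ref{thm:detail} gives accuracy $(1+\kappa)\varepsilon$ for any constant $\kappa>0$. Some such adjustment is necessary: Appendix~\ref{app:const} shows that the printed statement, read literally, can fail.

\paragraph{Model misspecification.}
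Theorem~\ref{thm:detail} replaces closedness by the transfer-error assumptions of \citet{feng}. It recovers their Theorem~C.1 with fewer samples, except in one term. The term in their misspecification parameter $\epsilon_0$ is $10H^4d\epsilon_0/\varepsilon^2$ here and is printed as $16CH^3d\epsilon_0/\varepsilon^2$ there. The difference comes from the first line of the proof of their Lemma~C.1. That line values a bonus of occupancy $p$ at $Hp$, whereas by \eqref{eq:basic} its value is $H^2p$. With this corrected, their argument also gives $H^4$. The term vanishes under closedness.

\subsection{Main Results for ENIAC-NPG}

\begin{assumption}\label{ass:npg}
The following hold, with $D=\max(BG,H)$.
\begin{enumerate}
\item[(a)] Let $\pi$ equal $\pi_\theta$ at known states and be uniform on the unknown actions elsewhere, for any $\theta$ and any set of unknown pairs. Then $\cT^\pi g-(\cT^\pi g)(\cdot,\pi)\in\cG_\theta$ for all $g:\cS\times\cA\to[0,4H^2]$.
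\item[(b)] $\|u\|_2\le B$ on $\cU$, and $f_\theta$ is twice differentiable in $\theta$ with $\|\nabla f_\theta\|_2\le G$ and $\|\nabla^2f_\theta\|_2\le\Lambda$.
\item[(c)] $\cG$ satisfies Assumption~\ref{ass:cover}.
\end{enumerate}
\end{assumption}

\begin{theorem}[Sample Complexity of ENIAC-NPG-SAMPLE]\label{thm:npg}
Under Assumption~\ref{ass:npg}, the conclusion of Theorem~\ref{thm:spi} holds for ENIAC-NPG-SAMPLE with $d=\max\{1,\dim_E(\cG,\beta)\}$, $1/\nu=O(D^2H^4d/\varepsilon^3)$ and
\[
\widetilde O\Big(\frac{D^4(D^2+\Lambda B^2)\,d^2\,\log\cN(\cG,\nu)}{\varepsilon^6(1-\gamma)^8}\Big)
\]
samples.
\end{theorem}

This improves Theorem~4.2 of \citet{feng} by the factor $D^2\varepsilon^{-2}\log\cN$, with the same remark about $c$.

\section{Conclusion}

The guarantee for ENIAC rests on three facts: few samples are unknown, the averaged value function is optimistic, and each critic is accurate on the buffer. Each has a short direct proof. We have not treated the computation-friendly variants of the algorithm, and we do not know whether the exponent of $\varepsilon$ can be lowered further without changing it.

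\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2020)]{pcpg} A.~Agarwal, M.~Henaff, S.~Kakade and W.~Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \emph{NeurIPS}, 2020.
\bibitem[Brafman and Tennenholtz(2002)]{rmax} R.~Brafman and M.~Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3, 2002.
\bibitem[Even-Dar et~al.(2009)]{evendar} E.~Even-Dar, S.~Kakade and Y.~Mansour. Online Markov decision processes. \emph{Mathematics of Operations Research}, 34(3), 2009.
\bibitem[Feng et~al.(2021)]{feng} F.~Feng, W.~Yin, A.~Agarwal and L.~F. Yang. Provably correct optimization and exploration with non-linear policies. \emph{ICML}, 2021. Numbering follows arXiv:2103.11559.
\bibitem[Freund and Schapire(1997)]{hedge} Y.~Freund and R.~Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{JCSS}, 55(1), 1997.
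\bibitem[Li et~al.(2023)]{li} Y.~Li, Y.~Wang, Y.~Cheng and L.~Yang. Low-switching policy gradient with exploration via online sensitivity sampling. arXiv:2306.09554.
\bibitem[Liu et~al.(2023)]{liu} Q.~Liu, G.~Weisz, A.~Gy\"orgy, C.~Jin and C.~Szepesv\'ari. Optimistic natural policy gradient: a simple efficient policy optimization framework for online RL. arXiv:2305.11032.
\bibitem[Moulin and Neu(2023)]{moulin} A.~Moulin and G.~Neu. Optimistic planning by regularized dynamic programming. arXiv:2302.14004.
\bibitem[Osband and Van~Roy(2014)]{osband} I.~Osband and B.~Van~Roy. Model-based reinforcement learning and the eluder dimension. arXiv:1406.1853.
\bibitem[Russo and Van~Roy(2013)]{russo} D.~Russo and B.~Van~Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Tan et~al.(2025)]{tan} K.~Tan, W.~Fan and Y.~Wei. Actor-critics can achieve optimal sample efficiency. arXiv:2505.03710.
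\bibitem[Wang et~al.(2020)]{wang} R.~Wang, R.~Salakhutdinov and L.~F. Yang. Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension. arXiv:2005.10804.
\bibitem[Zanette et~al.(2021)]{zanette} A.~Zanette, C.-A.~Cheng and A.~Agarwal. Cautiously optimistic policy optimization and exploration with linear function approximation. arXiv:2103.12923.
\end{thebibliography}

\appendix

\section{Proof Setup}\label{app:setup}

\subsection{Definition and Notation}

Fix a stationary comparator policy $\tilde\pi$. Within epoch $n$ we write $b=b^n$ and $\rho=\rho^n$, and set
\[
q_t=Q_b^{\pi_t}-b=r+\gamma PV_b^{\pi_t}.
\]
This is the conditional mean of the SPI label at iteration $t$. Let $\sigma=4W+16H^2$, and for a label $y$ let $Y=2W+2|y|$. For all $g,g'\in\cF$,
\begin{equation}\label{eq:lip}
\big|(g(x)-y)^2-(g'(x)-y)^2\big|\le|g(x)-g'(x)|\,Y .
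\end{equation}

\begin{lemma}\label{lem:exp}
Let $X_1,\dots,X_m$ be adapted to a filtration, with conditional expectations $\E_{i-1}e^{X_i}<\infty$. With probability at least $1-e^{-\ell}$,
\[
\sum_iX_i\le\ell+\sum_i\E_{i-1}\big[e^{X_i}-1\big].
\]
\end{lemma}
\begin{proof}
The product $\prod_i\big(e^{X_i}/\E_{i-1}e^{X_i}\big)$ has mean one. Apply Markov's inequality, take logarithms, and use $\log v\le v-1$.
\end{proof}

\begin{lemma}\label{lem:label}
The labels of both algorithms satisfy $\E[e^{Y/\sigma}\mid x]\le2$, and hence $\E[Y\mid x]\le\sigma$.
\end{lemma}
\begin{proof}
Since $r+b\le2H$, we have $|y|\le2H(J+J')$ for independent rollout lengths $J,J'$. (SPI needs only $J$.) For $0\le v<1/H$,
\[
\E e^{vJ}=\frac{1-\gamma}{e^{-v}-\gamma}\le\frac1{1-vH}.
\]
So $\E[e^{Y/\sigma}\mid x]\le(1-2W/\sigma)^{-1}(1-4H^2/\sigma)^{-2}\le\big(1-(2W+8H^2)/\sigma\big)^{-1}=2$.
\end{proof}

\subsection{Proof Sketch}

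At $s_0$, the suboptimality of $\pi^{\rm out}$ is
\begin{equation}\label{eq:split}
V^{\tilde\pi}-V^{\pi^{\rm out}}=\frac1N\sum_{n=1}^N\big(V_{b^n}^{\pi^{n+1}}-V^{\pi^{n+1}}\big)+\frac1N\sum_{n=1}^N\big(V^{\tilde\pi}-V_{b^n}^{\pi^{n+1}}\big).
\end{equation}
Lemma~\ref{lem:bonus} bounds the first average. Lemma~\ref{lem:conv} bounds each term of the second when the critics are accurate at known pairs. Lemma~\ref{lem:approx} shows that they are.

\section{Analysis of ENIAC-SPI}\label{app:spi}

We work under the following condition, which is implied by Assumptions C.1 and C.2 of \citet{feng}. Let $\tilde d$ be the law of $(s,a)$ with $s\sim d^{\tilde\pi}$ and $a\sim\unif(\cA)$.

\begin{assumption}[Bounded Transfer Error]\label{ass:transfer}
There are constants $C\ge1$ and $\epsilon_0,\ebias\ge0$ such that, in every epoch and iteration, some $f_t^*\in\cF$ satisfies $\|f_t^*-q_t\|_{\tilde d}^2\le2\ebias$ and
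\begin{equation}\label{eq:growth}
\|f-f_t^*\|_\rho^2\le C\big(\|f-q_t\|_\rho^2-\|f_t^*-q_t\|_\rho^2\big)+\epsilon_0\qquad\text{for all }f\in\cF .
\end{equation}
\end{assumption}

Under closedness, $q_t=\cT^{\pi_t}Q_b^{\pi_t}\in\cF$, because $0\le Q_b^{\pi_t}\le2H^2$. So for Theorem~\ref{thm:spi} one may read $f_t^*=q_t$, $C=1$ and $\epsilon_0=\ebias=0$ throughout.

Fix $\beta,\zeta\in(0,1]$ and $\delta\in(0,1)$, and let $d=\max\{1,\dim_E(\cF,\beta)\}$. We use the following values:
\begin{equation}\label{eq:par}
\begin{gathered}
\bar\beta=\beta+\zeta,\qquad N=\Big\lceil\frac{5Hd}{\zeta}\Big\rceil,\qquad\eta=\frac{\zeta}{2W^2},\qquad T=\Big\lceil\frac{4W^2\log|\cA|}{\zeta^2}\Big\rceil,\\
\nu=\frac{\beta^2}{100C\sigma N},\qquad\ell=\log\frac{3NT\,\cN(\cF,\nu)^2}{\delta},\\
K=\Big\lceil\frac{8W^2\ell}{\beta^2}\Big\rceil,\qquad M=\Big\lceil\frac{2C^2\sigma^2NK}{W^2}\Big\rceil,\qquad R^2=K(\beta^2+5N\epsilon_0).
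\end{gathered}
\end{equation}
Note that $M\ge K\ge8\ell$.

\begin{lemma}[The Bound of Bonus]\label{lem:bonus}
With probability at least $1-e^{-\ell}$, the first average in \eqref{eq:split} is at most $H\zeta+10H^2d\epsilon_0/\beta^2$.
\end{lemma}
\begin{proof}
For the analysis only, draw one more batch $\cD^{N+1}$ from $d^{\pi^{N+1}}$. For $n=1,\dots,N$, mark the points of $\cD^{n+1}$ that are unknown in epoch $n$. Take $K+\lfloor R^2/\beta^2\rfloor$ empty bins. We place the marked points in order, each in a bin of whose current contents it is $\beta$-independent.

This is always possible. A marked $x\in\cD^{n+1}$ has $w^n(x)>\beta$, so some $h=f-f'$ has $h(x)>\beta$ and $\|h\|^2_{\cZ^n}\le R^2$. At most $K-1$ bins already contain a point of $\cD^{n+1}$. The other bins number more than $R^2/\beta^2$ and hold disjoint parts of $\cZ^n$. So $h$ has norm at most $\beta$ on one of them, and $x$ can go there.

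No bin receives more than $d$ points. Hence at most $(K+R^2/\beta^2)d=Kd(2+5N\epsilon_0/\beta^2)$ points are marked.

Let $p_n$ be the $d^{\pi^{n+1}}$-mass of the pairs unknown in epoch $n$. Apply Lemma~\ref{lem:exp} to minus the indicators of being marked. Since $1-e^{-1}\ge1/2$,
\[
\sum_{n=1}^Np_n\le\frac2K\big(\#\{\text{marked points}\}+\ell\big)\le5d+\frac{10Nd\epsilon_0}{\beta^2}.
\]
By \eqref{eq:basic} the $n$th term of the average equals $H^2p_n$. Finally, $5Hd/N\le\zeta$.
\end{proof}

\begin{lemma}[Actor-Critic Convergence]\label{lem:conv}
Suppose that in epoch $n$ we have $|f_t-f_t^*|\le\bar\beta$ at all known pairs, for all $t$. Then
\[
V^{\tilde\pi}(s_0)-V_b^{\pi^{n+1}}(s_0)\le H\big(\zeta+2\bar\beta+3\sqrt{|\cA|\ebias}\big).
\]
\end{lemma}
\begin{proof}
Let $s$ be a known state and $a$ any action. We have $|\eta f_t|\le1$, and $e^v\le1+v+v^2$ for $|v|\le1$. So
\begin{equation}\label{eq:step}
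\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}=\eta f_t(s,a)-\log\sum_{a'}\pi_t(a'|s)e^{\eta f_t(s,a')}\ge\eta\big(f_t(s,a)-f_t(s,\pi_t)\big)-\eta^2W^2 .
\end{equation}
The left sides sum over $t$ to at most $\log|\cA|$, which gives
\[
\frac1T\sum_t\big(f_t(s,a)-f_t(s,\pi_t)\big)\le\frac{\log|\cA|}{\eta T}+\eta W^2\le\zeta .
\]
Let $\bar V=\frac1T\sum_tV_b^{\pi_t}=V_b^{\pi^{n+1}}$. On all of $\cS$ define
\[
\xi(s)=\frac1T\sum_t\max_a|f_t^*(s,a)-q_t(s,a)|,\qquad\phi=\zeta+2\bar\beta+2\xi .
\]
At a known state the bonus vanishes, so $V_b^{\pi_t}(s)=q_t(s,\pi_t)$. Therefore, for every action $a$,
\begin{equation}\label{eq:bellman}
(r+\gamma P\bar V)(s,a)-\bar V(s)=\frac1T\sum_t\big(q_t(s,a)-q_t(s,\pi_t)\big)\le\phi(s).
\end{equation}
Put $U=\max(V^{\tilde\pi}-\bar V,0)$. We claim that at every state
\[
U(s)\le\phi(s)+\gamma(PU)(s,\tilde\pi).
\]
The right side is nonnegative. At a known state, the claim follows by averaging \eqref{eq:bellman} over $a\sim\tilde\pi(\cdot|s)$ and using $V^{\tilde\pi}(s)=(r+\gamma PV^{\tilde\pi})(s,\tilde\pi)$. At any other state, each $\pi_t$ collects the bonus $H$ on its first step. There $\bar V(s)\ge H\ge V^{\tilde\pi}(s)$, so $U(s)=0$.

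Since $U$ is bounded, iterating the claim gives $U(s_0)\le H\,\E_{s\sim d^{\tilde\pi}}\phi(s)$. Bounding each maximum by the Euclidean norm and using Jensen's inequality gives $\E_{s\sim d^{\tilde\pi}}\xi(s)\le\sqrt{2|\cA|\ebias}$.
\end{proof}

\begin{lemma}[Approximation Bound]\label{lem:approx}
Fix $n$ and $t$. With probability at least $1-(\cN(\cF,\nu)^2+1)e^{-\ell}$ we have $\|f_t-f_t^*\|_{\cZ^n}\le R$, and hence $|f_t-f_t^*|\le\bar\beta$ at all known pairs.
\end{lemma}
\begin{proof}
Let $\widehat L(g)=\frac1M\sum_i(g(x_i)-y_i)^2$. Let $L(g)$ be its expectation given everything drawn before these $M$ samples. Then $L(g)$ differs from $\|g-q_t\|_\rho^2$ by a quantity that does not depend on $g$. Put $\lambda=1/(2C\sigma^2)$.

Fix $g,g'$ in the $\nu$-cover and let $h=g-g'$. We apply Lemma~\ref{lem:exp} once, to the buffer points followed by the regression samples, in the order drawn.
\begin{itemize}
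\item A buffer point $x$ contributes $X=h(x)^2/(4W^2)\in[0,1]$, so $e^X-1\le2X$. The conditional laws of these points add up to $nK\rho$. So their terms $\E_{i-1}[e^X-1]$ sum to at most $nK\|h\|_\rho^2/(2W^2)\le M\lambda^2\sigma^2\|h\|_\rho^2$.
\item A regression sample contributes $X=-\lambda\big[(g(x)-y)^2-(g'(x)-y)^2\big]$. By \eqref{eq:lip}, $|X|\le\omega Y/\sigma$ with $\omega=\lambda\sigma|h(x)|\le1$. Comparing power series gives $e^X-1\le X+\omega^2(e^{Y/\sigma}-1)$. By Lemma~\ref{lem:label}, their terms sum to at most $-M\lambda\big(L(g)-L(g')\big)+M\lambda^2\sigma^2\|h\|_\rho^2$.
\end{itemize}
Multiply the resulting inequality by $4W^2$ and use $2\lambda\sigma^2=1/C$. With $\mu=4W^2\lambda M\le5CNK$, it reads
\begin{equation}\label{eq:joint}
\|g-g'\|_{\cZ^n}^2\le4W^2\ell+\mu\Big[\widehat L(g)-\widehat L(g')\Big]+\mu\Big[\tfrac1C\|g-g'\|_\rho^2-L(g)+L(g')\Big].
\end{equation}
By a union bound we may assume \eqref{eq:joint} for all pairs in the cover. By Lemma~\ref{lem:exp} with $X_i=Y_i/\sigma$, we may also assume $\sum_iY_i\le\sigma(M+\ell)\le2\sigma M$.

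At $(g,g')=(f_t,f_t^*)$, the first bracket is at most $0$ by the definition of $f_t$. The second is at most $\epsilon_0/C$ by \eqref{eq:growth}. It remains to round $f_t$ and $f_t^*$ to the cover. By \eqref{eq:lip}, this changes each $\widehat L$ by at most $2\sigma\nu$ and each $L$ by at most $\sigma\nu$. It changes $(g-g')^2$ pointwise by at most $8W\nu\le2\sigma\nu$. So \eqref{eq:joint} gives
\[
\|f_t-f_t^*\|_{\cZ^n}^2\le4W^2\ell+5CNK\Big(\frac{\epsilon_0}{C}+8\sigma\nu\Big)+2\sigma\nu NK\le\frac{K\beta^2}2+5NK\epsilon_0+\frac{K\beta^2}2=R^2 .
\]
The last assertion follows from the definition of $w^n$, applied to both orderings of $f_t$ and $f_t^*$.
\end{proof}

\begin{theorem}[Main Result]\label{thm:detail}
Suppose Assumptions~\ref{ass:reg}, \ref{ass:cover} and~\ref{ass:transfer} hold, and run ENIAC-SPI-SAMPLE with the values \eqref{eq:par}. With probability at least $1-\delta$,
\[
V^{\tilde\pi}(s_0)-V^{\pi^{\rm out}}(s_0)\le H(2\beta+4\zeta)+3H\sqrt{|\cA|\ebias}+\frac{10H^2d\,\epsilon_0}{\beta^2}.
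\]
The number of samples is $O\big(C^2W^2\sigma^2H^2d^2\,\ell\log|\cA|\,/\,(\beta^2\zeta^4)\big)$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:bonus} and the $NT$ instances of Lemma~\ref{lem:approx} fail with total probability at most $3NT\cN(\cF,\nu)^2e^{-\ell}=\delta$. If none fails, insert Lemmas~\ref{lem:bonus} and~\ref{lem:conv} into \eqref{eq:split}. The number of samples is at most $2NTM$, and $M=O(C^2\sigma^2N\ell/\beta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spi}]
Take $\tilde\pi$ optimal, $C=1$, $\epsilon_0=\ebias=0$ and $\zeta=(1-2c)\varepsilon/(4H)$. Then $H(2\beta+4\zeta)=\varepsilon$. Closedness with $g\equiv2H^2$ gives $2\gamma H^2\le W$. Hence $H^2=H+\gamma H^2\le3W/2$, so $\sigma\le28W$. The sample bound follows.
\end{proof}

Without closedness we still have $\sigma\le20W^2$. Taking $\beta=\zeta=\varepsilon/H$ gives error at most
\[
6\varepsilon+3H\sqrt{|\cA|\ebias}+10H^4d\epsilon_0/\varepsilon^2
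\]
from $\widetilde O(C^2W^6H^8d^2\log\cN(\cF,\nu)/\varepsilon^6)$ samples. This is the form compared with \citet[Theorem~C.1]{feng} in Section~\ref{sec:spi}.

\section{Analysis of ENIAC-NPG}

\begin{proof}[Proof of Theorem~\ref{thm:npg}]
Repeat Appendix~\ref{app:spi} with $\cG$ for $\cF$ and $W=2D$, which bounds every function in $\cG$. In the definitions of $\eta$ and $T$, replace $W^2$ by $\Gamma=D^2+\Lambda B^2$. Lemma~\ref{lem:bonus} is unchanged.

The labels now have conditional mean $f_t^*:=q_t-q_t(\cdot,\pi_t)$, which lies in $\cG_{\theta_t}$ by Assumption~\ref{ass:npg}(a). So $\widehat L(f_t)\le\widehat L(f_t^*)$ and $L(f_t)-L(f_t^*)=\|f_t-f_t^*\|_\rho^2$. Hence Lemma~\ref{lem:approx} holds with $C=1$ and $\epsilon_0=0$.

In Lemma~\ref{lem:conv}, the difference $f_t^*-q_t$ depends only on the state and cancels in \eqref{eq:bellman}, so we may take $\xi=0$. Only \eqref{eq:step} needs a new argument. With $a'\sim\pi_\theta(\cdot|s)$,
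\[
\nabla^2\log\pi_\theta(a|s)=\nabla^2f_\theta(s,a)-\E\,\nabla^2f_\theta(s,a')-\mathrm{Cov}\big(\nabla f_\theta(s,a')\big),
\]
which has norm at most $2\Lambda+G^2$. At a known state $f_t(s,\pi_t)=0$, so Taylor's theorem gives
\[
\log\frac{\pi_{t+1}(a|s)}{\pi_t(a|s)}\ge\eta f_t(s,a)-\frac{\eta^2B^2(2\Lambda+G^2)}2\ge\eta\big(f_t(s,a)-f_t(s,\pi_t)\big)-\eta^2\Gamma .
\]
Take $\zeta$ as in the proof of Theorem~\ref{thm:spi}. The error is at most $\varepsilon$, and the number of samples is $O\big(\Gamma\sigma^2H^2d^2\ell\log|\cA|/(\beta^2\zeta^4)\big)$ with $\sigma\le24D^2$.
\end{proof}

\section{The Constant in the Eluder Scale}\label{app:const}

The proofs above do not use this section. It shows that Theorem~4.1 of \citet{feng} cannot be kept with the threshold and the eluder scale both exactly equal to $\beta=\varepsilon(1-\gamma)/2$.

\begin{proposition}
For each large $m$ there is an instance of Assumptions~\ref{ass:closed}--\ref{ass:cover} with
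\[
W=2,\qquad\beta=\tfrac1{10},\qquad\dim_E(\cF,\beta)\le4,\qquad\cN(\cF,\nu)=O(m+1/\nu),
\]
and a rule for choosing among least-squares solutions, with the following property. If $\bar\beta=\beta$ and $NTM<m/28$, then $V^\star(s_0)-V^{\pi^{\rm out}}(s_0)>2\beta H$ with probability at least $1-3NTM/m$.
\end{proposition}

Here $2\beta H=\varepsilon$, while the printed sample bound is only polylogarithmic in $m$.

\begin{proof}
There is one state, and $\gamma=1/m$. The actions are $a^\star$ and the cells $(i,j)$ of a grid with $m$ rows and $2m$ columns. With $v=\beta-3/m$, set
\[
r(i,j)=\tfrac12\mathbf 1\{j\le m\},\qquad r(a^\star)=\tfrac12+2v,\qquad g_i=r+v\,(\mathbf 1_{\text{row }i}-\mathbf 1_{a^\star}).
\]
Let $\cF$ consist of $g_1,\dots,g_m$, the constant $-1$, and the functions $r+z$ for $0\le z\le2\gamma H^2$. The last family gives closedness.

Members of $\cF$ other than $-1$ differ from each other by at most $v+2\gamma H^2<\beta$. They differ from $-1$ by an amount in $[1,2]$ at every action. Hence $\dim_E(\cF,\beta)\le4$, and in each epoch either all actions are known or none is. In the second case every $\pi_t$ is uniform. In the first case, our rule picks $g_n$ in epoch $n$ whenever it is a least-squares solution.

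As long as it always has been, every policy is proportional to $e^{\tau g_k}$ for some $\tau\ge0$ and some $k$, and the policies making up $\rho^n$ are uniform or have $k<n$. Such a policy gives mass at most $1/m$ to $a^\star$, because $m$ other actions tie with it. It also gives mass at most $1/m$ to each row other than row $k$. A rollout lasts more than one step with probability $1/m$. So in an epoch with all actions known, each regression sample has $y=r(x)=g_n(x)$ with probability at least $1-3/m$. By a union bound, the rule picks $g_n$ at every such iteration with probability at least $1-3NTM/m$.

On this event, every policy loses at least $2v(1-1/m)\ge2\beta-7/m$ per step. The uniform policy loses at least $2\beta+\frac14-7/m$ per step, and has weight at least $1/T$ in the output. The total loss is at least $H\big(2\beta+\frac1{4T}-\frac7m\big)>2\beta H$.
\end{proof}

\end{document}
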